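\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,parskip}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bH}{\bm{H}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ones}{\bm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Dc}{\Delta_{\mathrm c}}
\DeclareMathOperator{\spr}{SpR}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\card}{Card}

\begin{document}

\title[A localization transition at dimension sixteen]{A Localization Transition at Dimension Sixteen for Poisson Branching Processes in a Lattice Ball and Application to Hawkes Processes}
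\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J80, 60F10, 60G55, 35J61}
\keywords{Bienaym\'e-Galton-Watson tree, Branching random walk, Exponential moments, Localization, Hawkes process}

\begin{abstract}
We study the multitype Poisson Bienaym\'e-Galton-Watson tree whose mean matrix is the simple random walk on $\Z^d$ killed outside a ball of radius $R$. We describe the Laplace transform of its total progeny near the critical weight, uniformly in large $R$, and find a transition at dimension $16$. Let the size of the tree tend to infinity, and then let $R\to\infty$. The stationary law of the spine is delocalized if $d\le15$. If $d=16$, it lives at distance $R^{U+o(1)}$ from the center, with $U$ uniform on $[0,1]$. If $d\ge17$, it is tight, with an explicit power tail. For the associated Hawkes process, we condition the long-run total activity to exceed $k$ times its mean. The activity at the center is then multiplied by a factor of order $k$ if $d\le15$. If $d\ge16$ and $k$ exceeds a constant depending only on $d$, the factor has order $kR^{\gamma}$, for an explicit $\gamma\ge8$.
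\end{abstract}

\maketitle

\section{Introduction}

In a multitype Poisson Bienaym\'e-Galton-Watson (BGW) tree, each individual of type $i$ has a Poisson number of children of type $j$, with mean $H_{ij}$. Such trees are the clusters of linear Hawkes processes \cite{HO}. Their exponential moments govern both the concentration of these processes \cite{Leb24} and their large deviations \cite{BT,KLM}.

For a fixed irreducible matrix $\bH$ of spectral radius less than one, the total progeny $Z$ behaves as in the single-type case. The moment $\E[e^{tZ}]$ is finite up to and including a critical weight $t_c$, where the exponentially tilted tree becomes critical \cite{Leb}. The singularity there is a square root, so that $\Prob(Z=n)$ has order $n^{-3/2}e^{-t_cn}$ \cite{Drm}. The tree conditioned to be large grows around a spine whose types form an irreducible Markov chain \cite{Ste}.

In applications the number of types is large, and one needs statements that are uniform in it. Leblanc \cite{Leb} obtained dimension-free exponential bounds for small weights, and an exact description of the boundary of the Laplace domain for each fixed $\bH$. These two results suggest a question: \emph{does the single-type picture at the boundary hold uniformly in the number of types?} If it does not, a large deviation of a homogeneous network may be driven by very few of its nodes.

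We answer this question for the critical branching random walk on $\Z^d$ killed outside a ball of radius $R$. No site of this model is more fertile than another. Earlier work on the time spent by a critical branching random walk at a site \cite{AHJ} or in a ball \cite{AS} gives the exponential rate of the tail up to constants, and at that precision all dimensions $d\ge5$ are alike; see also \cite{Lee} for super-Brownian motion. We show that at the critical weight the answer is positive for $d\le15$ and negative for $d\ge16$. In the second case the behavior is governed by the exponents
\begin{equation}\label{exponents}
\alpha=\frac{d-2-\sqrt{d^2-20d+68}}{2},\qquad \gamma=\frac{d-2+\sqrt{d^2-20d+68}}{2},
\end{equation}
which equal $6$ and $8$ when $d=16$. We prove three results, all for this model and for large $R$.

\textbf{The Laplace transform near the critical weight.}
The critical weight has order $R^{-4}$ in every dimension. For a root at the center, the critical log-Laplace transform has order $R^{-2}$ if $d\le15$ and order one if $d\ge16$ (Theorem \ref{thmL}). In the first case the $n^{-3/2}$ law holds uniformly for $n\gtrsim R^4$, after averaging over windows $(n,Cn]$. In the second case it is replaced by a different power for $R^4\lesssim n\lesssim R^{\alpha+2}$ (Corollary \ref{corTail}).

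\textbf{Localization of the spine.}
Condition on $Z=n$, let $n\to\infty$, and then let $R\to\infty$. The spine is delocalized if $d\le15$, divides its time equally among all scales if $d=16$, and has a tight stationary law if $d\ge17$ (Theorem \ref{thmS}).

\textbf{Hot spots in Hawkes processes.}
Condition the long-run total activity to exceed $k$ times its mean. If $d\le15$, the activity at the center is multiplied by a factor of order $k$. If $d\ge16$ and $k\ge k_d$, it is multiplied by a factor of order $kR^\gamma$, and the normalized rate function becomes affine as $R\to\infty$ (Theorem \ref{thmH}). No decay of the interaction functions is assumed.

The threshold comes from elliptic theory. For small weights, the equation of the Laplace transform is a discretization of $-\Delta v=v^2+\theta$. Joseph and Lundgren \cite{JL} found that the extremal solution of $-\Delta v=\lambda(1+v)^2$ in a ball is singular when $d>10+4\sqrt2\approx15.66$; see also \cite{CR,Far}. The link with Hardy's inequality is due to Brezis and V\'azquez \cite{BV}, and the exponents \eqref{exponents} appear in \cite{GNW}. On graphs, extremal solutions for a fixed domain are studied in \cite{MMT}, and nonexistence of stable solutions in a Joseph-Lundgren range is proved in \cite{Guan}. Our a priori bound for $d\le15$ adapts the method of \cite{CR}.

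For $d\ge16$ the continuum theory does not describe the spine. The continuum linearized operator stays coercive at the extremal solution, while the lattice operator must acquire a kernel, by \cite{Leb}. This kernel is a lattice effect, and it determines the spine. The main work of the paper is to follow the lattice solution through all scales from $R$ down to $1$ and to find the shape of this kernel.

Section \ref{secSet} introduces the model. Sections \ref{secL}, \ref{secS} and \ref{secH} state and prove the three results. Appendix \ref{app} contains the lattice estimates and the study of the limit equation.

\section{Settings}\label{secSet}

\subsection{Poisson BGW trees and their Laplace domain}

Let $\bH$ be a nonnegative matrix indexed by a finite set of types, with spectral radius $\spr(\bH)<1$. Let $\mathcal T^m$ be the $\Pois(\bH)$-BGW tree with root of type $m$, siblings being ordered uniformly at random. Write $\card(\mathcal T^m)$ for its vector of type counts. For a vector $u\ge0$, set
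\[
\Lap(u)_m=\log\E\big[e^{u\cdot\card(\mathcal T^m)}\big],\qquad E=\{u\ge0:\ |\Lap(u)|_\infty<\infty\}.
\]
Inequalities between vectors and functions of vectors are understood entrywise.

\begin{proposition}[{\cite[Section 3.2 and Theorem 5.6]{Leb}}]\label{propLeb}
The following holds.
\begin{enumerate}
\item $\Lap(u)$ is the increasing limit of the iterates of $x\mapsto u+\bH(e^x-\ones)$ started at $0$. In particular it is a fixed point if $u\in E$, and $\Lap(u)\le x$ for every supersolution, that is, every $x\ge0$ with $x\ge u+\bH(e^x-\ones)$.
\item $E$ is closed. For $u\in E$, the map $s\mapsto\Lap(su)$ is continuous on $[0,1]$.
\item For $u\in E$ we have $\spr(\bH\diag(e^{\Lap(u)}))\le1$, with equality if and only if $su\notin E$ for all $s>1$. The points with strict inequality form the interior of $E$ in the nonnegative orthant, and $\Lap$ is smooth there.
\end{enumerate}
\end{proposition}

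\subsection{Branching random walk in a ball}

Let $P$ be the transition matrix of the simple random walk on $\Z^d$, and let $\Delta=2d(P-\Id)$ be the lattice Laplacian. From now on the set of types is the Euclidean ball $B_R=\{y\in\Z^d:|y|<R\}$, and $\bH$ is the restriction of $P$ to $B_R$. It is irreducible and $\spr(\bH)<1$. Let $Z_y$ be the total progeny of $\mathcal T^y$, and $Z=Z_0$. Define
\[
t_R=\sup\{t:t\ones\in E\},\qquad w_t(y)=\E[e^{tZ_y}]-1,\qquad \dot w_t(y)=\E[Z_ye^{tZ_y}].
\]
These functions are extended by $0$ outside $B_R$. With $g(w)=w-\log(1+w)\in[0,w^2/2]$, the fixed-point equation reads
\begin{equation}\label{eqw}
(\Id-P)w_t=t+g(w_t)\quad\text{on }B_R,\qquad 0\le t\le t_R.
\end{equation}
Its linearization is given by
\[
\cA_tf=-\Delta f-V_tf\quad\text{on }B_R,\qquad V_t=\frac{2d\,w_t}{1+w_t}.
\]
On functions vanishing outside $B_R$, $\cA_t$ is the symmetric matrix $2d(\diag(1+w_t)^{-1}-\bH)$. By Proposition \ref{propLeb}, for $t<t_R$ this matrix is positive definite. Its inverse has positive entries that increase with $t$, and
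\begin{equation}\label{eqdot}
\cA_t\dot w_t=2d,\qquad \chi(t):=\sum_y\dot w_t(y)=2d\,\langle\ones,\cA_t^{-1}\ones\rangle .
\end{equation}
For $t=t_R$ it is positive semidefinite, and its kernel is spanned by a positive vector $\varphi$. We normalize it by $\varphi(0)=1$.

\subsection{Notation and first estimates}

The letters $c,C$ denote positive constants depending only on $d$, and $a\asymp b$ means $cb\le a\le Cb$. We always assume that $R\ge R_0$, where $R_0$ depends only on $d$. The Euclidean Laplacian is written $\Dc$. For $d\ge16$ we set
\[
A=2(d-4),\qquad \sigma=\frac{d-2}2,\qquad p(a)=a(d-2-a)-2A=(a-\alpha)(\gamma-a),
\]
\[
n_R=R^{\alpha+2}=R^{d-\gamma},\qquad \beta=\frac{\alpha}{\alpha-2}.
\]
Then $p(\sigma)=(d^2-20d+68)/4\ge1$. Moreover $4<\alpha\le6$, $\gamma-\alpha\ge2$ and $3/2\le\beta<2$. We have $2\gamma=d$ if $d=16$, and $2\gamma>d$ if $d\ge17$.

The next lemma is proved in Appendix \ref{appLat}.

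\begin{lemma}\label{lemBasic}
Let $0\le t\le t_R$.
\begin{enumerate}
\item On $B_R$ we have $R^2-|y|^2\le\dot w_0\le(R+1)^2-|y|^2$ and $t\dot w_0\le w_t\le4d^2$. Moreover $t_R\asymp R^{-4}$.
\item The functions $w_t$ and, for $t<t_R$, $\dot w_t$ are even and maximal at $0$.
\item If $d\ge2$, then $w_t(y)\le C(1+|y|)^{-2}$.
\end{enumerate}
\end{lemma}

In particular $V_t\asymp w_t$, $\partial_tV_t\asymp\dot w_t$ and $\chi(0)\asymp R^{d+2}$.

\section{The Laplace transform near the critical weight}\label{secL}

\subsection{Main result on the Laplace transform}

Define
\[
F_R(n)=\begin{cases}n^{1/2}&\text{if }d\le15,\\[2pt] n_R\min\big\{(n/n_R)^{\beta},\,(n/n_R)^{1/2}\big\}&\text{if }d\ge16.\end{cases}
\]

\begin{theorem}\label{thmL}
For $R\ge R_0$ and $t_R/2\le t<t_R$,
\begin{equation}\label{eqF}
\E\big[Ze^{tZ}\big]\asymp F_R\Big(\frac1{t_R-t}\Big).
\end{equation}
At the critical weight the following holds.
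\begin{enumerate}
\item If $d\le15$, then $|\Lap(t_R\ones)|_\infty=\Lap(t_R\ones)_0\asymp R^{-2}$.
\item If $d\ge16$, then $\Lap(t_R\ones)_0\asymp1$. Moreover, there is $\delta=\delta(d)>0$ such that
\[
\Big|\,|y|^2\Lap(t_R\ones)_y-\frac{2(d-4)}{d}\Big|\le C\big(|y|^{-\delta}+(|y|/R)^\delta\big),\qquad y\in B_R\setminus\{0\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds of \cite[Theorem 3.1]{Leb} give $\Lap(t\ones)\le CR^{-2}$ for $t\le cR^{-4}$ in every dimension. By Theorem \ref{thmL}, a bound of this order extends to all $t\le t_R$ if and only if $d\le15$. For $d\ge16$, the weight $t_R$ tends to $0$ but its log-Laplace transform does not.
\end{remark}

\begin{corollary}\label{corTail}
There is $K_1=K_1(d)$ such that, for $R\ge R_0$ and $n\ge2/t_R$,
\[
\sum_{n<m\le K_1n}e^{t_Rm}\,\Prob(Z=m)\asymp\frac{F_R(n)}{n}.
\]
\end{corollary}

In this averaged sense, $e^{t_Rn}\Prob(Z=n)$ has order $n^{-3/2}$ if $d\le15$. If $d\ge16$ it decays like $n^{\beta-2}$ up to $n_R$, and has order $n_R^{1/2}n^{-3/2}$ afterwards. For $d=16$ the intermediate power is $n^{-1/2}$, and it holds from $R^4$ to $R^8$.

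\begin{proof}[Proof of Corollary \ref{corTail}]
Let $M(n)=\E[Ze^{(t_R-1/n)Z}]\asymp F_R(n)$. The sum is at most $e^{K_1}M(n)/n$. For the lower bound, note that $\lambda^{1/2}\le F_R(\lambda n)/F_R(n)\le\lambda^2$ for $\lambda\ge1$. The event $Z\le n$ contributes at most $eM(n)\le C\lambda^{-1/2}M(\lambda n)$ to $M(\lambda n)$. The event $Z>\lambda^2n$ contributes at most $e^{-\lambda/2}M(2\lambda n)\le Ce^{-\lambda/2}M(\lambda n)$. For a large constant $\lambda$, the remaining event therefore contributes at least $M(\lambda n)/2$. Take $K_1=\lambda^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thmL} for $d\le15$}\label{secLow}

Let $s=3.3$, $q=2s+1$ and $\kappa=s^2/(2s-1)$. Then $\kappa<2$ and $2q>15$. For $a,b\ge0$, the Cauchy-Schwarz inequality applied to $\int_b^asx^{s-1}dx$ gives
\[
(a^s-b^s)^2\le\kappa(a-b)(a^{2s-1}-b^{2s-1}).
\]
Write $w=w_t$ and sum this over the edges of $\Z^d$. Using $\langle w^s,\cA_tw^s\rangle\ge0$ and \eqref{eqw}, we get
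\[
\sum\frac{w^q}{1+w}\le\langle w^s,(\Id-P)w^s\rangle\le\kappa\langle w^{q-2},(\Id-P)w\rangle\le\kappa t\sum w^{q-2}+\frac\kappa2\sum w^q.
\]
Fix $a_0>0$ with $(1+a_0)^{-1}>\kappa/2$, and suppose that $a:=w_t(0)\le a_0$. H\"older's inequality yields $\sum w^q\le Ct^{q/2}R^d\le CR^{d-2q}$. If $a^2>2t$, then $w\le Pw+a^2$, and Lemma \ref{lemMean} gives $a^{q-d/2}\le CR^{d-2q}$. Since $2q>d$, we get $a\le CR^{-2}$. This also holds if $a^2\le2t$.

Thus $w_t(0)\le a_0$ implies $w_t(0)\le CR^{-2}<a_0$. By continuity, $w_t(0)\le CR^{-2}$ on all of $[0,t_R]$. Together with $w_{t_R}(0)\ge t_RR^2$, this proves point (1).

Let $\lambda(t)$ be the least eigenvalue of $\cA_t$, and let $f_t$ be the positive eigenvector with maximum $1$. By \eqref{eqdot}, $\lambda(t)\le\lambda(0)\le CR^d/\chi(0)\le CR^{-2}$. Since $\dot w_t(0)\ge R^2$, both $f_t$ and $\dot w_t$ satisfy $f\le Pf+CR^{-2}\max f$. Lemma \ref{lemMean} gives
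\begin{equation}\label{eqflat}
\sum f_t^{\,j}\asymp R^d\quad(j=1,2,3;\ t\le t_R),\qquad \chi(t)\asymp R^d\dot w_t(0)\quad(t<t_R).
\end{equation}
The spectral theorem and \eqref{eqdot} now give $\chi(t)\asymp R^d/\lambda(t)$. As $\cA_t^{-1}$ has positive entries and $f_t\le1$, we obtain $2df_t/\lambda(t)\le\dot w_t\le C/\lambda(t)$. Hence
\[
-\lambda'(t)=\frac{\sum f_t^2\,\partial_tV_t}{\sum f_t^2}\asymp\frac1{\lambda(t)}.
\]
Since $\lambda$ is continuous and $\lambda(t_R)=0$, it follows that $\lambda(t)^2\asymp t_R-t$. Therefore $\dot w_t(0)\asymp(t_R-t)^{-1/2}$ for all $0\le t<t_R$, which proves \eqref{eqF}. \qed

\subsection{The profile for $d\ge16$}\label{secProfile}

In the rest of Section \ref{secL} we take $d\ge16$. Put $v_t=d\,w_t$. Equation \eqref{eqw} becomes
\begin{equation}\label{eqv}
-\Delta v_t=2d^2t+2d^2g(v_t/d),\qquad v^2-Cv^3\le2d^2g(v/d)\le v^2.
\end{equation}
Also $V_t\le2v_t$ and $V_t=2v_t+O(v_t^2)$. For $0<t\le t_R$ define
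\[
\ell_t=v_t(0)^{-1/2}\ge c,\qquad \xi_t(y)=|y|^2v_t(y)-A.
\]
We will see that $v_t$ is close to $A|y|^{-2}$ between the scales $\ell_t$ and $R$. The first step is to show that the critical weight is not reached until $\ell_t$ has order one.

\begin{proposition}\label{propStar}
There are $\ell_*=\ell_*(d)$ and $t_*\in(0,t_R)$ such that $\ell_{t_*}=\ell_*$ and the following holds for $0<t\le t_*$. We have $\xi_t\le1/8$, and $\cA_t\ge c\cA_0$ as quadratic forms. Moreover $\psi(y)=(1+9|y|^2/\ell_t^2)^{-\sigma/2}$ satisfies
\begin{equation}\label{eqpsi}
\cA_t\psi\ge\frac{\psi}{4(\ell_t^2+|y|^2)}\quad\text{on }B_R.
\end{equation}
\end{proposition}

\begin{proof}
We claim that if $\ell_*$ is large, then $\ell_t\ge\ell_*$ and $\max\xi_t\le1/8$ imply $\max\xi_t\le1/16$. Otherwise there are $R_j,t_j,y_j$ with $\ell_{t_j}\to\infty$, $\max\xi_{t_j}\le1/8$ and $\xi_{t_j}(y_j)>1/16$. Since $v_t\le\ell_t^{-2}$, we have $|y_j|\to\infty$. Let $U$ be a scaling limit at scale $|y_j|$, as in Lemma \ref{lemLimit}. Then $|y|^2U\le A+1/8$, and $U\ge A+1/16$ at a point of the unit sphere. This contradicts Lemma \ref{lemRigid}(1).

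The function $t\mapsto\max\xi_t$ is continuous and tends to $-A$ at $0$, and $\ell_t$ decreases with $t$. By the claim, $\xi_t\le1/8$ whenever $\ell_t\ge\ell_*$.

For such $t$, let $L=\ell_t/3$ and $D(y)=L^2+|y|^2$. Then $DV_t\le2Dv_t\le2A+1/2$. A direct computation gives
\[
-\Dc\psi=\sigma(dL^2+\sigma|y|^2)D^{-2}\psi\ge\sigma^2\psi/D,
\]
and Taylor's formula gives $|\Delta\psi-\Dc\psi|\le C\psi/D^2$. Now $\sigma^2=2A+p(\sigma)\ge2A+1$. After enlarging $\ell_*$, we thus have $-\Delta\psi\ge(2A+3/4)\psi/D$ on $\Z^d$. This gives \eqref{eqpsi}. For $f$ supported in $B_R$ it also gives the Hardy inequality
\[
\langle f,-\Delta f\rangle\ge\sum\frac{-\Delta\psi}{\psi}f^2\ge\frac{2A+3/4}{2A+1/2}\sum V_tf^2 .
\]
Hence $\cA_t\ge c\cA_0$. Since $\cA_{t_R}$ has a kernel, we must have $\ell_{t_R}<\ell_*$, and $t_*$ exists by continuity.
\end{proof}

\begin{proposition}\label{propProfile}
The following holds uniformly in $R$ and $0<t\le t_R$.
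\begin{enumerate}
\item For each $\varepsilon>0$ there is $K_\varepsilon$ such that $\xi_t(y)\le\varepsilon$ whenever $|y|\ge K_\varepsilon$.
\item There is $\delta=\delta(d)\in(0,1]$ such that, on $B_R\setminus\{0\}$,
\[
|\xi_t(y)|\le C\omega(y),\qquad\text{where }\ \omega(y)=(\ell_t/|y|)^\delta+(|y|/R)^\delta.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We first prove (1) together with the qualitative statement
\begin{equation}\label{eqqual}
\xi_{t_j}(y_j)\to0\quad\text{whenever}\quad|y_j|/\ell_{t_j}\to\infty\ \text{ and }\ |y_j|/R_j\to0.
\end{equation}
For both it suffices to examine a scaling limit $U$ at scale $r_j=|y_j|\to\infty$. Passing to a subsequence, we may assume that $t_j\le t_*$ for all $j$, or that $t_j\ge t_*$ for all $j$.

\emph{Step 1: $t_j\le t_*$.} By Proposition \ref{propStar} and Lemma \ref{lemRigid}(1), $U$ is radial and $|y|^2U\le A$. This gives (1). In the situation of \eqref{eqqual}, suppose that $U<A$ on the unit sphere. By the same lemma, $U<\rho^{-2}/4$ on some sphere of radius $\rho\le1$. Let $s=\rho r_j$ and
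\[
W(y)=s^{-2}(2-|y|^2/s^2).
\]
For large $j$ we have $v_{t_j}\le W$ on $\{s\le|y|<s+1\}$. Since $t_js^4\to0$, we also have $-\Delta W=2ds^{-4}\ge W^2+2d^2t_j$ on $B_s$. Hence the function equal to $\min(v_{t_j},W)$ on $B_s$ and to $v_{t_j}$ elsewhere is a supersolution of \eqref{eqv}. Proposition \ref{propLeb}(1) gives $v_{t_j}(0)\le2s^{-2}$. This contradicts $r_j/\ell_{t_j}\to\infty$, and \eqref{eqqual} follows.

\emph{Step 2: $t_j\ge t_*$.} Let $U_*\le U$ be a scaling limit of $v_{t_*}$ at the same scale. By Step 1 there is $K$ such that $\xi_{t_*}(y)\ge-A/4$ for $K\le|y|\le R/K$. So $|y|^2U_*\ge3A/4$ near the origin, and Lemma \ref{lemRigid}(2) gives $U=U_*$. Since $\ell_{t_j}\asymp\ell_*$, both statements follow from Step 1.

\emph{Step 3: the rate.} We use a three-annulus argument in the spirit of \cite{Sim}. We claim that there is $Q\ge2$ such that, for $Q^2\ell_t\le|y|\le R/Q^2$,
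\begin{equation}\label{eqthree}
|\xi_t(y)|\le\frac12\max_{|y|/Q\le|z|\le Q|y|}|\xi_t(z)|+Q\big(|y|^{-2}+(|y|/R)^4\big).
\end{equation}
Suppose that this fails for $Q_j\to\infty$ and some $R_j,t_j,y_j$. Put $r_j=|y_j|$ and
\[
f_j(z)=\frac{\xi_{t_j}(r_jz)}{|z|^2\,|\xi_{t_j}(y_j)|},\qquad z\in r_j^{-1}\Z^d\setminus\{0\}.
\]
Then $|f_j(z)|\le2|z|^{-2}$ for $1/Q_j\le|z|\le Q_j$, and $|f_j(y_j/r_j)|=1$. Since $-\Dc(A|y|^{-2})=A^2|y|^{-4}$, equation \eqref{eqv} and Lemma \ref{lemBasic} give
\[
-\Delta(v_t-A|y|^{-2})=(v_t+A|y|^{-2})(v_t-A|y|^{-2})+O(|y|^{-6}+R^{-4}).
\]
In the rescaled equation for $f_j$, the error is $O(1/Q_j)$ on compact subsets of $\R^d\setminus\{0\}$, because \eqref{eqthree} fails. The coefficient tends to $2A|z|^{-2}$ by \eqref{eqqual}. By the difference estimate \eqref{eqgrad}, a subsequence converges to a nonzero solution of $-\Dc f=2A|z|^{-2}f$ with $|f|\le2|z|^{-2}$. This contradicts Lemma \ref{lemRigid}(3) and proves the claim.

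Choose $\delta\in(0,1]$ with $Q^\delta\le3/2$, and let $S$ be the maximum of $|\xi_t|/\omega$ over $B_R\setminus\{0\}$. In the range of \eqref{eqthree} we get $|\xi_t|/\omega\le3S/4+CQ$. Outside this range $\omega\ge Q^{-2\delta}$, and $|\xi_t|\le C$ by Lemma \ref{lemBasic}. Hence $S\le C$.
\end{proof}

\subsection{Barriers for the linearized operator}

For a constant $B$ put
\[
b(y)=B\big[(|y|/R)^\delta-(\ell_t/|y|)^\delta\big],
\]
and define $c_1$ by $Bc_1^\delta=1/2$. Write $\Omega_\rho=\{\rho\le|y|<R\}$ and $S_\rho=\{\rho-1\le|y|<\rho\}$.

\begin{lemma}\label{lemBar}
There are $B\ge2$ and $K\ge1$, depending only on $d$, such that $b\ge-1/4$ for $|y|\ge K\ell_t-1$ and the following holds on $\Omega_{K\ell_t}$, for $0<t\le t_R$.
\begin{enumerate}
\item $\cA_t|y|^{-\sigma}\ge\frac12|y|^{-\sigma-2}$.
\item $\cA_t\big(|y|^{-\gamma}(1+b)\big)\ge0\ge\cA_t\big(|y|^{-\gamma}(1-b)\big)$.
\item $\cA_t\Psi\ge1/n_R$, for a function $\Psi$ with $0\le\Psi\le C|y|^{-\alpha}$ on $\{|y|\ge K\ell_t-1\}$.
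\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le a\le d$ and $2\le|y|<R$, Taylor's formula gives
\[
|y|^{a+2}\cA_t|y|^{-a}=p(a)-r_a(y),\qquad r_a=2\xi_t+O(|y|^{-2}).
\]
By Proposition \ref{propProfile}(2), $|r_a|\le C_1\omega$. Let $p_0$ be the least of the positive numbers $1$, $p(\gamma-\delta)$, $-p(\gamma+\delta)$, $p(\alpha+\delta)$ and $-p(\alpha-\delta)$. Set $B=\max(2,4C_1/p_0)$. By Proposition \ref{propProfile}(1) and $\ell_t\ge c$, we can choose $K$ such that $|y|\ge K\ell_t-1$ implies $|y|\ge2$, $B(\ell_t/|y|)^\delta\le1/4$ and $r_a\le p_0/2$. Point (1) follows from $p(\sigma)\ge1$. Next,
\begin{align*}
|y|^{\gamma+2}\cA_t(|y|^{-\gamma}b)&=B(|y|/R)^\delta\big(p(\gamma-\delta)-r_{\gamma-\delta}\big)+B(\ell_t/|y|)^\delta\big(r_{\gamma+\delta}-p(\gamma+\delta)\big)\\
&\ge(Bp_0/2-C_1/4)\,\omega\ge|r_\gamma|.
\end{align*}
Since $p(\gamma)=0$, this gives (2).

For (3), let $\Psi_1=|y|^{-\alpha}(1-b)$. For $|y|\le c_1R$ we have $\Psi_1\ge|y|^{-\alpha}/2$, and the same expansion gives
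\[
|y|^{\alpha+2}\cA_t\Psi_1\ge\big(Bp_0-\tfrac74C_1\big)\omega\ge C_1(|y|/R)^\delta .
\]
Thus $\cA_t\Psi_1\ge c/n_R$ there. Let $\Psi_2=\frac12(c_1R/2)^{\sigma-\alpha}|y|^{-\sigma}$. By (1), $\cA_t\Psi_2\ge c/n_R$. Moreover $\Psi_2\le\Psi_1$ for $c_1R/2\le|y|\le c_1R$. So the function equal to $\min(\Psi_1,\Psi_2)$ for $|y|\le c_1R$ and to $\Psi_2$ elsewhere satisfies the same inequality. Take for $\Psi$ a constant multiple of it.
\end{proof}

Point (1) provides a positive strict supersolution, so $\cA_t$ satisfies the maximum principle on every subset of $\Omega_{K\ell_t}$. Note also that $1-b<0$ outside $B_R$ when $K\ell_t\le R$. Let $K\ell_t\le\rho\le c_1R$, and let $f\ge0$ vanish outside $B_R$ and satisfy $\cA_tf=0$ on $\Omega_\rho$. Point (2) then gives, for $y\in\Omega_\rho$,
\begin{equation}\label{eqdecay}
(1-b(y))\min_{z\in S_\rho}\frac{|z|^\gamma f(z)}{1-b(z)}\ \le\ |y|^\gamma f(y)\ \le\ (1+b(y))\max_{z\in S_\rho}\frac{|z|^\gamma f(z)}{1+b(z)}.
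\end{equation}
The lower bound only requires $\cA_tf\ge0$, and $1-b(y)\ge1/2$ for $|y|\le c_1R$.

\subsection{Proof of Theorem \ref{thmL} for $d\ge16$}

By Proposition \ref{propStar}, $\ell_{t_R}\asymp1$. Since $\Lap(t_R\ones)=\log(1+v_{t_R}/d)$, point (2) follows from Proposition \ref{propProfile}. It remains to prove \eqref{eqF}. By Lemma \ref{lemBasic}, there is $C_2\ge1$ with $\ell_t\le C_2R$ for $t\ge t_R/2$.

\emph{Step 1: $t\le t_*$.} We show that
\begin{equation}\label{eqcore}
\dot w_t(0)\asymp n_R\,\ell_t^{-\alpha}\qquad\text{if }t\le t_*\text{ and }\ell_t\le C_2R.
\end{equation}
Write $\ell=\ell_t$ and $\rho=K\ell$. If $\rho>c_1R/2$, then $\ell\asymp R$ and \eqref{eqpsi} gives $\cA_t\psi\ge cR^{-2}$. Hence $R^2\le\dot w_t(0)\le CR^2$, which is \eqref{eqcore}.

Otherwise let $f=\cA_t^{-1}\ones_{B_\rho}$. By \eqref{eqpsi}, $f\le C\ell^2\psi\le C\ell^2$. The Green function of $B_{2\rho}$ is at least $c\rho^{2-d}$ on $B_\rho\times B_\rho$, so $f\ge\cA_0^{-1}\ones_{B_\rho}\ge c\ell^2$ on $B_\rho$. By the symmetry of $\cA_t$, \eqref{eqdecay} and $\gamma<d$,
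\[
\sum_{y\in B_\rho}\dot w_t(y)=2d\sum_yf(y)\asymp\ell^{2+\gamma}R^{d-\gamma}.
\]
The function $\dot w_t$ is maximal at $0$ and satisfies $\dot w_t\le P\dot w_t+4\ell^{-2}\dot w_t(0)$. By Lemma \ref{lemMean}, the left side has order $\ell^d\dot w_t(0)$. This proves \eqref{eqcore}.

\emph{Step 2: $t\ge t_*$.} Now $\ell_t\le\ell_*$, and we take $\rho=K\ell_*$. If $f\ge0$ and $f\ge Pf$ on $B_R$, then $f(y)\ge f(z)/(2d)$ for neighbors $y,z\in B_R$. Hence $f\asymp f(0)$ on $B_\rho$. For $t<t_R$, let $G_t=\cA_t^{-1}\ones_{\{0\}}$. By \eqref{eqdecay}, both $f=G_t$ and $f=\varphi$ satisfy
\begin{equation}\label{eqG}
c\,\ones_{\{|y|\le c_1R\}}\le\frac{f(y)}{f(0)}(1+|y|)^{\gamma}\le C,\qquad y\in B_R.
\end{equation}
For $\dot w_t$ the lower bound is the same. For the upper bound we compare it on $\Omega_\rho$ with $C\dot w_t(0)|y|^{-\gamma}(1+b)+2d\,n_R\Psi$. This gives
\begin{equation}\label{eqshape}
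\frac{c\,\dot w_t(0)}{(1+|y|)^{\gamma}}\ones_{\{|y|\le c_1R\}}\le\dot w_t(y)\le\frac{C\dot w_t(0)}{(1+|y|)^{\gamma}}+\frac{Cn_R}{(1+|y|)^{\alpha}}.
\end{equation}
By \eqref{eqcore}, $\dot w_t(0)\ge\dot w_{t_*}(0)\ge cn_R$. Hence $\dot w_t\le C\dot w_t(0)(1+|y|)^{-\alpha}$.

Let $\Gamma(t)=G_t(0)$. By \eqref{eqG}, $\dot w_t(0)=2d\sum G_t\asymp n_R\Gamma(t)$. Since $\alpha+2\gamma>d$,
\[
\Gamma'(t)=\sum G_t^2\,\partial_tV_t\asymp\dot w_t(0)\Gamma(t)^2\asymp n_R\Gamma(t)^3.
\]
By Cauchy-Schwarz, $\Gamma(t)\ge\varphi(0)^2/\langle\varphi,\cA_t\varphi\rangle$, which tends to infinity as $t\uparrow t_R$. Integrating, we find $\Gamma(t)^{-2}\asymp n_R(t_R-t)$. That is,
\begin{equation}\label{eqfold}
\dot w_t(0)\asymp\Big(\frac{n_R}{t_R-t}\Big)^{1/2},\qquad t_*\le t<t_R.
\end{equation}

\emph{Step 3: conclusion.} Comparing \eqref{eqcore} and \eqref{eqfold} at $t_*$ gives $t_R-t_*\asymp1/n_R$. So \eqref{eqfold} is \eqref{eqF} for $t\ge t_*$. For $t_R/2\le t\le t_*$, \eqref{eqcore} gives $-\partial_t(\ell_t^{\alpha-2})\asymp\ell_t^\alpha\dot w_t(0)\asymp n_R$. Therefore
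\[
\ell_t^{\alpha-2}\asymp1+n_R(t_*-t)\asymp n_R(t_R-t).
\]
Substituting in \eqref{eqcore} yields $\dot w_t(0)\asymp n_R(n_R(t_R-t))^{-\beta}$, which is \eqref{eqF}. \qed

\section{Localization of the spine}\label{secS}

\subsection{Main result on the spine}

Write $w=w_{t_R}$ and $\tilde\bH=\bH\diag(1+w)$. Consider a finite typed tree with $n$ vertices and root of type $y$. Since $\log(1+w)-\bH w=t_R$, its probability under $\Pois(\tilde\bH)$ is $e^{t_Rn}/(1+w(y))$ times its probability under $\Pois(\bH)$. The two laws therefore agree once conditioned on the size. The matrix $\tilde\bH$ has spectral radius $1$, with right eigenvector $r=\varphi/(1+w)$.

We use the following result of Stephenson \cite[Proposition 3.1 and Theorem 3.1]{Ste}. Take a nondegenerate, irreducible, critical multitype BGW tree whose offspring laws have small exponential moments. Conditioned to have $n$ vertices, it converges locally in law to an infinite tree with one spine, as $n\to\infty$ along the possible sizes. The types along the spine form a Markov chain with transition probabilities $m_{ij}r_j/r_i$, where $m$ is the mean matrix and $r$ its right Perron eigenvector.

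In our case the transition probabilities are $H_{yz}\varphi(z)(1+w(y))/\varphi(y)$. They are reversible with respect to the probability measure
\[
\pi_R(y)\ \propto\ \frac{\varphi(y)^2}{1+w(y)}.
\]
Thus $\pi_R(y)$ is the almost sure proportion of generations that the spine spends at $y$, whatever the type of the root.

\begin{theorem}\label{thmS}
Let $R\ge R_0$ and let $Y_R$ have law $\pi_R$.
\begin{enumerate}
\item If $d\le15$, then $\pi_R(y)\le CR^{-d}$ for all $y$.
\item If $d=16$, then $\log(1+|Y_R|)/\log R$ converges in law to the uniform distribution on $[0,1]$ as $R\to\infty$.
\item If $d\ge17$, then
\[
c(1+|y|)^{-2\gamma}\ones_{\{|y|\le cR\}}\le\pi_R(y)\le C(1+|y|)^{-2\gamma}.
\]
In particular $\Prob(|Y_R|>r)\le Cr^{d-2\gamma}$ for $r\ge1$, and the family $(Y_R)$ is tight.
\end{enumerate}
\end{theorem}

\begin{remark}
A single random walk conditioned to stay in $B_R$ is delocalized in every dimension. Point (3) is therefore an effect of branching. The center is singled out only by a boundary at distance $R$, and yet the spine finds it to within a bounded number of sites.
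\end{remark}

\subsection{Proof of Theorem \ref{thmS}}

Recall that $1\le1+w\le C$. Point (1) follows from \eqref{eqflat}, since $\varphi$ is proportional to $f_{t_R}$. Point (3) follows from \eqref{eqG}, since $2\gamma>d$.

Let $d=16$, so that $\gamma=8$, and take $\rho=\log R$. By \eqref{eqG}, the functions $z\mapsto\rho^8\varphi(\rho z)$ are comparable to $|z|^{-8}$ on each compact subset of $\R^d\setminus\{0\}$, for large $R$. By Proposition \ref{propProfile}, $\rho^2V_{t_R}(\rho z)\to2A|z|^{-2}$ locally uniformly. By \eqref{eqgrad} these functions are precompact, and by Lemma \ref{lemRigid}(3) every limit is a positive multiple of $|z|^{-8}$.

Since $b\to0$ uniformly on $\{\rho-1\le|y|\le R/\rho\}$, the ratio of the maximum to the minimum in \eqref{eqdecay} tends to $1$. As $w\to0$ on the same set, there is $c_R\asymp1$ such that
\[
\frac{\varphi(y)^2}{1+w(y)}=(1+o(1))\,c_R|y|^{-16}\quad\text{uniformly for }\rho\le|y|\le R/\rho.
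\]
By \eqref{eqG}, the other sites contribute $O(\log\log R)$ to the total. Finally, for $0<a<a'<1$, the sum of $|y|^{-16}$ over $R^a\le|y|\le R^{a'}$ is equivalent to a fixed constant times $(a'-a)\log R$. Point (2) follows. \qed

\section{Application to Hawkes processes}\label{secH}

\subsection{Large deviations of the activity}

Let $\mu>0$, and let $h_{zy}\ge0$ be any measurable functions on $(0,\infty)$ with $\int h_{zy}=H_{zy}$. Let $(N^y)_{y\in B_R}$ be the stationary Hawkes process in which $N^y$ has intensity
\[
\mu+\sum_z\int_{-\infty}^{s-}h_{zy}(s-s')\,dN^z_{s'}
\]
at time $s$. Write $N^y_T=N^y([0,T))$ and $N_T=\sum_yN^y_T$. The mean rate of $N^y$ is $\mu\dot w_0(y)$, which has order $\mu R^2$ for $|y|\le R/2$. The mean total rate is $m_R=\mu\chi(0)$.

\begin{theorem}\label{thmH}
Let $R\ge R_0$ and $k>1$. The limit
\[
I_R(k)=-\lim_{T\to\infty}T^{-1}\log\Prob(N_T\ge km_RT)
\]
exists and is differentiable in $k$. Conditionally on $N_T\ge km_RT$, each $N^y_T/T$ converges in probability to a constant $\nu_k(y)$ as $T\to\infty$. Moreover the following holds, with constants depending only on $d$.
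\begin{enumerate}
\item If $d\le15$, then for all $k>1$,
\[
\max_y\nu_k(y)=\nu_k(0)\asymp k\mu R^2,\qquad 1-\frac{I_R'(k)}{t_Rm_R}\asymp k^{-2}.
\]
\item If $d\ge16$, there is $k_d$ such that, for all $k\ge k_d$ and $|y|\le cR$,
\[
\nu_k(y)\asymp k\mu R^2\Big(\frac R{1+|y|}\Big)^{\gamma},\qquad 1-\frac{I_R'(k)}{t_Rm_R}\asymp k^{-2}R^{d-3\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $R$, large deviations of this kind are known \cite{BT,KLM}. The content of the theorem is the dependence on $R$ in (1) and (2). Since $d<3\gamma$, the slope of $I_R/(t_Rm_R)$ tends to $1$ uniformly on $[k_d,\infty)$ when $d\ge16$. For $d=16$, a bounded relative excess of total activity multiplies the activity at the center by a factor of order $R^8$.
\end{remark}

\subsection{Proof of Theorem \ref{thmH}}

For $u\in E$, let $\Lambda(u)=\mu\sum_y(e^{\Lap(u)_y}-1)$. By \cite[Theorem 3.12]{Leb},
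\begin{equation}\label{eqHup}
\log\E\big[e^{\sum_yu_yN^y_T}\big]\le T\Lambda(u).
\end{equation}
Let $Z_y(s)$ count the individuals of a cluster with root of type $y$ that are born less than $s$ time units after the root. Keeping only the clusters rooted in $[0,T)$, Campbell's formula gives
\[
\log\E[e^{tN_T}]\ge\mu\sum_y\int_0^T\big(\E[e^{tZ_y(s)}]-1\big)ds.
\]
Since $Z_y(s)\uparrow Z_y$, we get $T^{-1}\log\E[e^{tN_T}]\to\Lambda(t\ones)$ for $0\le t<t_R$.

The derivative of this limit is $\mu\chi(t)$. It is smooth with positive derivative, and it tends to infinity at $t_R$ by Theorem \ref{thmL}. So there is a unique $t\in(0,t_R)$ with $\chi(t)=k\chi(0)$. By the theorem of Plachky and Steinebach \cite{PS}, if normalized log-Laplace transforms converge on an interval $[0,t_R)$ to a smooth strictly convex function, then its Legendre transform is the rate of the upper tail at every slope attained in $(0,t_R)$. Hence
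\[
I_R(k)=tkm_R-\Lambda(t\ones),\qquad I_R'(k)=tm_R.
\]

By the symmetry of $\cA_t$, the partial derivative of $\Lambda$ in $u_y$ at $t\ones$ is $\nu_k(y):=\mu\dot w_t(y)$. Let $\varepsilon>0$. Apply Markov's inequality and \eqref{eqHup} with $u=t\ones\pm s\ones_{\{y\}}$. For $s>0$ small enough,
\[
\Prob\big(N_T\ge km_RT,\ \pm(N^y_T/T-\nu_k(y))\ge\varepsilon\big)\le e^{-T(I_R(k)+s\varepsilon/2)}.
\]
This proves the conditional convergence.

We have $\chi(t)\asymp kR^{d+2}$. If $d\le15$, then \eqref{eqflat} gives $\dot w_t(0)\asymp kR^2$. Section \ref{secLow} gives $t_R-t\asymp\dot w_t(0)^{-2}\asymp k^{-2}t_R$. This is (1).

Let $d\ge16$. By Proposition \ref{propStar} and \eqref{eqdot}, $\chi(t_*)\le C\chi(0)$. So $t>t_*$ if $k_d$ is large. Summing \eqref{eqshape} over $B_R$ gives
\[
c\,n_R\dot w_t(0)\le\chi(t)\le Cn_R\dot w_t(0)+CR^{d+2}.
\]
After enlarging $k_d$, this yields $\dot w_t(0)\asymp kR^{d+2}/n_R=kR^{\gamma+2}$. The last term of \eqref{eqshape} equals $CR^2(R/(1+|y|))^\alpha$, so it is at most a constant times the preceding one. The estimate of $\nu_k$ follows. Finally, \eqref{eqfold} gives $t_R-t\asymp n_R\dot w_t(0)^{-2}\asymp k^{-2}R^{d-3\gamma}t_R$. \qed

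\appendix

\section{Technical results}\label{app}

\subsection{Lattice estimates}\label{appLat}

We use classical estimates for the simple random walk \cite[Chapter 1]{Law}. One is $P^n(y,z)\le Cn^{-d/2}$. Another follows from the difference estimates for harmonic functions and for the Green function: if $d\ge3$, and if $|f|\le a$ and $|\Delta f|\le a'$ on a ball of radius $r\ge2$ around $y$, then
\begin{equation}\label{eqgrad}
|f(z)-f(y)|\le C(a/r+a'r)\quad\text{for every neighbor $z$ of $y$}.
\end{equation}

\begin{lemma}\label{lemMean}
Let $f\ge0$ be maximal at $y_0$, and suppose that $f\le Pf+\varepsilon f(y_0)$ on $\Z^d$ for some $\varepsilon>0$. Then for $q\ge1$,
\[
f(y_0)^q\le C_q\,\varepsilon^{d/2}\sum_{|y-y_0|<2\varepsilon^{-1/2}}f(y)^q.
\]
\end{lemma}

\begin{proof}
This is trivial for $\varepsilon>1/2$. Otherwise let $n=\lfloor1/(2\varepsilon)\rfloor$. Iterating the hypothesis gives $P^nf(y_0)\ge f(y_0)/2$. By Chebyshev's inequality, the walk is outside the stated ball at time $n$ with probability at most $1/8$. So the ball contributes at least $3f(y_0)/8$ to $P^nf(y_0)$. Conclude by Jensen's inequality and the bound on $P^n$.
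\end{proof}

\begin{proof}[Proof of Lemma \ref{lemBasic}]
(1) We have $\dot w_0=(\Id-\bH)^{-1}\ones$ and $(\Id-P)(-|y|^2)=1$. The maximum principle gives the bounds on $\dot w_0$, and $g\ge0$ gives $w_t\ge t\dot w_0$.

Let $t\ones\in E$, and let $y,z\in B_R$ be neighbors. The corresponding $2\times2$ submatrix of $\bH\diag(1+w_t)$ has spectral radius at most $1$. Hence $(1+w_t(y))(1+w_t(z))\le4d^2$. Next apply $\langle f,\cA_tf\rangle\ge0$ to $f=(1-2|y|/R)_+$. This gives $tR^{d+2}\le CR^{d-2}$, so $t_R\le CR^{-4}$. Conversely, $2t\dot w_0$ is a supersolution of \eqref{eqw} when $2t(R+1)^4\le1$.

(2) The functions are invariant under permutations and sign changes of the coordinates. Let $a=\pm e_i$ or $a=\pm e_i\pm e_j$ with $i\ne j$, where the $e_i$ are the unit vectors. Let $y\mapsto y'$ be the reflection in a hyperplane $\{a\cdot y=m\}$, with $m\ge0$ an integer. It is an automorphism of the lattice. Consider the property
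\[
f(y')\ge f(y)\quad\text{whenever }a\cdot y\ge m.
\]
The indicator of $B_R$ has this property. It is preserved by nondecreasing maps and by products of nonnegative functions. It is also preserved by $P$, because $a\cdot y$ changes by at most $1$ along an edge. Now $w_t$ and $\dot w_t$ are the limits of the iterates, started at $0$, of
\[
f\mapsto\ones_{B_R}(e^{t+Pf}-1)\qquad\text{and}\qquad f\mapsto\ones_{B_R}(1+w_t)(1+Pf).
\]
So both have the property. Taking $m=a\cdot y-1$, we see that when $a\cdot y\ge1$ they do not decrease under the moves
\[
y\to y-2a\quad(a=\pm e_i),\qquad y\to y-a\quad(a=\pm e_i\pm e_j).
\]
These moves lead from any point to $0$ or to a neighbor of $0$. Both functions satisfy $f(0)\ge Pf(0)=f(e_1)$, so they are maximal at $0$.

(3) We may assume that $y_1=|y|_\infty=m\ge8d$. Let $|z|_1\le m/4$, with $|z|_1$ of the same parity as $|y|_1$. We claim that $w_t(z)\ge w_t(y)$. First bring each $y_j$ with $j\ge2$ into $\{-1,0,1\}$ by moves of the first kind. Then bring each of them to $z_j$ by moves with $a=e_1\pm e_j$. This takes at most $m/4+d$ moves. They are allowed, since the first coordinate stays above $m/2$ and the others stay in $[-m/4,m/4]$. Finally lower the first coordinate to $|z_1|$ in steps of two. The claim follows.

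Now apply $\langle f,\cA_tf\rangle\ge0$ to $f(z)=(1-4|z|_1/m)_+$. This gives $w_t(y)m^d\le Cm^{d-2}$.
\end{proof}

\subsection{The limit equation}

In this subsection $d\ge16$.

\begin{lemma}\label{lemLimit}
Let $t_j\le t_{R_j}$, $r_j\le R_j$ and $r_j\to\infty$. Along a subsequence, $R_j/r_j\to R_\infty\in[1,\infty]$ and $2d^2t_jr_j^4\to\theta\in[0,\infty)$, with $\theta=0$ if $R_\infty=\infty$. Moreover $r_j^2v_{t_j}(r_j\,\cdot)$ converges locally uniformly on $\R^d\setminus\{0\}$ to a continuous even function $U$, which we call a scaling limit. It satisfies
\[
0\le U\le C|y|^{-2},\qquad U=0\ \text{ for }|y|\ge R_\infty,\qquad -\Dc U=U^2+\theta\ \text{ for }0<|y|<R_\infty.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lemBasic}, \eqref{eqv} and \eqref{eqgrad}, the rescaled functions are uniformly bounded and Lipschitz on compact subsets of $\{0<|y|<R_\infty\}$. Any limit solves the equation in the sense of distributions, and is smooth there by elliptic regularity. On $\Omega_{R/2}$ we have $-\Delta v_t\le CR^{-4}$, and on $S_{R/2}$ we have $v_t\le CR^{-2}$. The maximum principle gives $v_t\le CR^{-4}((R+1)^2-|y|^2)$ on $\Omega_{R/2}$. This extends the convergence across the sphere $|y|=R_\infty$.
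\end{proof}

The proof of the last lemma uses cylindrical coordinates and spherical averages, a classical method for isolated singularities; see \cite{BVV}.

\begin{lemma}\label{lemRigid}
Let $U$ be a scaling limit.
\begin{enumerate}
\item If $|y|^2U\le A+1$, then $U$ is radial and $|y|^2U\le A$. If in addition $R_\infty=\infty$ and $U<A$ on the unit sphere, then $\inf_{0<|y|\le1}|y|^2U=0$.
\item Let $U_*\le U$ be a scaling limit with the same $R_\infty$ and with $\theta_*\le\theta$. If $|y|^2U_*\ge3A/4$ near the origin, then $U=U_*$.
\item Let $-\Dc f=2A|y|^{-2}f$ on $\R^d\setminus\{0\}$. If $|y|^2f$ is bounded, then $f=0$. If $|y|^\gamma f$ is bounded, then it is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\Theta(\tau,x)=e^{2\tau}U(e^\tau x)$ for $x$ in the unit sphere $\mathbb S$ and $\tau<\log R_\infty$. Primes denote derivatives in $\tau$, and a bar denotes the average over $\mathbb S$. The function $\Theta$ is bounded, and
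\begin{equation}\label{eqcyl}
\Theta''+(d-6)\Theta'+\Delta_{\mathbb S}\Theta-A\Theta+\Theta^2+\theta e^{4\tau}=0.
\end{equation}
Let $0<a\le A$. Since $(d-6)^2-4A=d^2-20d+68>0$, the polynomial $X^2+(d-6)X+a$ has two roots $-s_2<-s_1<0$. The function $J_a(s)=(e^{-s_1s}-e^{-s_2s})/(s_2-s_1)$ is positive on $(0,\infty)$ and has integral $1/a$. If $z$ and $\phi$ are smooth and bounded on a left half-line, then
\begin{equation}\label{eqode}
z''+(d-6)z'+az=\phi\quad\Longrightarrow\quad z(\tau)=\int_0^\infty J_a(s)\phi(\tau-s)\,ds.
\end{equation}
Indeed, no nonzero solution of the homogeneous equation is bounded at $-\infty$.

(1) The function $\zeta=\Theta-\overline\Theta$ is even on $\mathbb S$ and has mean zero. It thus contains only spherical harmonics of degree at least $2$, whose eigenvalues are at least $2d$. Let $m=\overline{\zeta^2}$. We have $\overline{\zeta\Theta^2}=\overline{\zeta^2(\Theta+\overline\Theta)}\le2(A+1)m$. Multiplying \eqref{eqcyl} by $\zeta$ and averaging gives
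\[
m''+(d-6)m'\ge2\big(2d+A-2(A+1)\big)m=12m.
\]
The function $m$ is bounded, and it vanishes at $\log R_\infty$ if $R_\infty$ is finite. Let $x_1<0<x_2$ be the roots of $X^2+(d-6)X=12$. For $\varepsilon>0$, the function $m-\varepsilon(e^{x_1\tau}+e^{x_2\tau})$ is negative near both ends and has no positive maximum. Hence $m=0$, and $U$ is radial.

Now $z=A-\Theta$ satisfies $z''+(d-6)z'+Az=z^2+\theta e^{4\tau}$. So $z\ge0$ by \eqref{eqode}. If $R_\infty=\infty$, then $\theta=0$, and \eqref{eqode} shows that $M=\sup_{\tau\le0}z$ satisfies $M\le M^2/A$. If $z(0)>0$, this forces $M\ge A$, that is, $\inf_{\tau\le0}\Theta=0$.

(2) Let $\zeta=\Theta-\Theta_*\ge0$, where $\Theta_*$ corresponds to $U_*$. For $\tau$ near $-\infty$,
\[
\overline\zeta''+(d-6)\overline\zeta'+\tfrac A2\overline\zeta=-\overline{(\Theta+\Theta_*-\tfrac{3A}2)\zeta}-(\theta-\theta_*)e^{4\tau}\le0.
\]
By \eqref{eqode}, $\overline\zeta\le0$ there, so $U=U_*$ near the origin. The function $U-U_*$ is nonnegative and superharmonic on $\{0<|y|<R_\infty\}$. By the strong maximum principle it vanishes identically.

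(3) The coefficient of $f$ on a spherical harmonic of degree $j$ is a linear combination of two powers $|y|^{-a}$. The two values of $a$ are the distinct real roots of $p(a)=-j(j+d-2)$. A bound by $C|y|^{-a_0}$ on all of $\R^d\setminus\{0\}$ excludes every power except $a=a_0$. For $a_0=\gamma$ this forces $j=0$. For $a_0=2$ we have $p(2)=-A$, and no $j$ is possible because $d-1<A<2d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHJ} O. Angel, T. Hutchcroft and A. J\'arai. On the tail of the branching random walk local time. \emph{Probab. Theory Related Fields} 180 (2021).

\bibitem{AS} A. Asselah and B. Schapira. Time spent in a ball by a critical branching random walk. \emph{J. \'Ec. polytech. Math.} 11 (2024).

\bibitem{BVV} M.-F. Bidaut-V\'eron and L. V\'eron. Nonlinear elliptic equations on compact Riemannian manifolds and asymptotics of Emden equations. \emph{Invent. Math.} 106 (1991).

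\bibitem{BT} C. Bordenave and G. L. Torrisi. Large deviations of Poisson cluster processes. \emph{Stoch. Models} 23 (2007).

\bibitem{BV} H. Brezis and J. L. V\'azquez. Blow-up solutions of some nonlinear elliptic problems. \emph{Rev. Mat. Univ. Complut. Madrid} 10 (1997).

\bibitem{CR} M. G. Crandall and P. H. Rabinowitz. Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems. \emph{Arch. Rational Mech. Anal.} 58 (1975).

\bibitem{Drm} M. Drmota. Systems of functional equations. \emph{Random Structures Algorithms} 10 (1997).

\bibitem{Far} A. Farina. On the classification of solutions of the Lane-Emden equation on unbounded domains of $\R^N$. \emph{J. Math. Pures Appl.} 87 (2007).

\bibitem{Guan} W. Guan. Nonexistence of stable solutions to Lane-Emden equations on graphs with polynomial volume growth. arXiv:2610.15275 (2026).

\bibitem{GNW} C. Gui, W.-M. Ni and X. Wang. On the stability and instability of positive steady states of a semilinear heat equation in $\R^n$. \emph{Comm. Pure Appl. Math.} 45 (1992).

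\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11 (1974).

\bibitem{JL} D. D. Joseph and T. S. Lundgren. Quasilinear Dirichlet problems driven by positive sources. \emph{Arch. Rational Mech. Anal.} 49 (1973).

\bibitem{KLM} R. S. Karim, R. J. A. Laeven and M. Mandjes. Compound multivariate Hawkes processes: large deviations and rare event simulation. \emph{Bernoulli} 31 (2025).

\bibitem{Law} G. F. Lawler. \emph{Intersections of Random Walks}. Birkh\"auser, 1991.

\bibitem{Leb24} T. Leblanc. Exponential moments for Hawkes processes under minimal assumptions. \emph{Electron. Commun. Probab.} 29 (2024).

\bibitem{Leb} T. Leblanc. Exponential tail estimates for multitype Poisson branching processes and application to Hawkes processes. arXiv:2507.08462 (2025).

\bibitem{Lee} T.-Y. Lee. Some limit theorems for super-Brownian motion and semilinear differential equations. \emph{Ann. Probab.} 21 (1993).

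\bibitem{MMT} J. M. Maz\'on, A. Molino and J. Toledo. Gelfand-type problems in random walk spaces. arXiv:2410.21927 (2024).

\bibitem{PS} D. Plachky and J. Steinebach. A theorem about probabilities of large deviations with an application to queuing theory. \emph{Period. Math. Hungar.} 6 (1975).

\bibitem{Sim} L. Simon. Isolated singularities of extrema of geometric variational problems. In \emph{Harmonic Mappings and Minimal Immersions}, Lecture Notes in Math. 1161, Springer, 1985.

\bibitem{Ste} R. Stephenson. Local convergence of large critical multi-type Galton-Watson trees and applications to random maps. \emph{J. Theoret. Probab.} 31 (2018); arXiv:1412.6911.

\end{thebibliography}

\end{document}
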